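# Euclidean-Norm Regularization of the Matrix Multiplication Tensor: Superquadratic Lower Bounds and Subcubic Decompositions near the Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor nuclear norm and Schatten-$p$ quasi-norms serve as proxies for CP rank. On the $n\times n$ matrix multiplication tensor the nuclear norm fails in this role: it equals $n^3$ and selects the classical algorithm. We ask how few components a decomposition can have when the sum of their norms is at most $(1+\delta)n^3$, and we prove bounds on both sides.

Every such decomposition has $\Omega(\min\{n^3,n^2/\delta\})$ components. If one factor is measured in trace norm, staying within any constant multiple of the classical cost already forces $n^{2+\Omega(1)}$ components. Conversely, a construction based on a hyperoval over $\mathbb F_4$ gives $n^3/2+2n^2$ components at $\delta=\sqrt{2/n}$, and $O(n^{2.83})$ components at $\delta=o(1)$. For $\delta=n^{-a}$ with $0<a<1/4$, the optimal exponent lies strictly between 2 and 3.

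It follows that every Schatten-$p$ regularizer with $p<1$ is polynomially sharper than the nuclear norm on this tensor. Every such regularizer also completes an explicit sign tensor, to vanishing relative error, from polynomially fewer entries than the nuclear norm needs.

## 1 Introduction

CP-based methods for low-rank tensor completion (LRTC) usually replace the number of components by a penalty on their sizes. The convex choice is the nuclear norm (Friedland and Lim, 2018). Fan et al. (2023) showed that Euclidean norm regularization (ENR) of the factors induces the whole family of Schatten-$p$ quasi-norms, and argued that $p<1$ gives a sharper rank proxy. Their evidence consists of upper bounds and experiments. It leaves open whether a little nonconvexity helps on a tensor whose low rank the nuclear norm misses.

The standard tensor of this kind is the matrix multiplication tensor $\mathcal M_n$. Its decompositions are the bilinear algorithms for multiplying $n\times n$ matrices, with one multiplication per component. Its rank is $O(n^{2.81})$ by Strassen (1969), and at most $n^{9/4+o(1)}$ by a recent preprint (OpenAI, 2026). Yet its nuclear norm is $n^3$ and is attained by the classical algorithm (Derksen, 2016).

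The same quantity arises in numerical analysis. The sum of the norms of the components is the *growth factor* in the rounding error bound of Dai and Lim (2023). The best variant of Strassen's algorithm found by Dumas et al. (2024) has growth factor about $n^{3.59}$. Both subjects thus lead to one question: how many components are needed near the nuclear norm?

This paper makes three contributions.

- **Lower bounds.** A growth factor of $(1+n^{-a})n^3$, with $0<a\le1$, forces $\Omega(n^{2+a})$ multiplications. For a mixed-norm growth factor, any constant overhead forces an exponent above 2.
- **Upper bounds.** Every binary linear code yields a decomposition of $\mathcal M_n$. Good codes give truly subcubic algorithms for every $a<1/4$, so the first lower bound applies to a class that contains fast algorithms.
- **Consequences for ENR.** The exponent of $\|\mathcal M_n\|_{S_p}^p$ is $3-\Theta(1-p)$. This separates every $p<1$ from $p=1$ polynomially, both in the number of components selected and in sample complexity.

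The upper and lower exponents do not match. Section 5 lists the remaining gaps.

## 2 Rank and Length of the Matrix Multiplication Tensor

All tensors are real and of order three. For matrices, $\|\cdot\|_{op}$ and $\|\cdot\|_{\rm tr}$ denote the operator and trace norms. The letter $C$, when it is not a matrix, denotes an absolute constant that may change from line to line.

**Definition 1.** A *decomposition* of $\mathcal X$ is an identity $\mathcal X=\sum_{t=1}^R s_t\,A_t\circ B_t\circ C_t$ with *weights* $s_t>0$ and factors of unit Euclidean norm. Its *length* is $\sum_ts_t$. For $0<p\le1$, $\|\mathcal X\|_{S_p}^p$ is the infimum of $\sum_ts_t^p$ over all decompositions. The nuclear norm is $\|\cdot\|_*=\|\cdot\|_{S_1}$, and its dual is the spectral norm $\|\cdot\|_\sigma$.

**Definition 2.** The tensor $\mathcal M_n\in(\mathbb R^{n\times n})^{\otimes3}$ is given by $\langle\mathcal M_n,A\circ B\circ C\rangle=\operatorname{tr}(ABC)$. Let $R(n,\delta)$ be the least number of components in a decomposition of $\mathcal M_n$ of length at most $(1+\delta)n^3$. A decomposition is *separated* if every $A_t$ either has rank one or satisfies $\|A_t\|_{op}\le1/2$.

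We have $\|\mathcal M_n\|_F^2=n^3$ and
$$|\operatorname{tr}(ABC)|\le\|A\|_{op}\|B\|_F\|C\|_F .\tag{1}$$
Hence $\|\mathcal M_n\|_\sigma=1$ and $\|\mathcal M_n\|_*=n^3$. Each mode unfolding $M$ satisfies $MM^\top=nI_{n^2}$, so every decomposition has $R\ge n^2$.

### 2.1 Lower bounds

**Theorem 1.** *Suppose a decomposition of $\mathcal M_n$ has $R$ components and length at most $(1+\delta)n^3$.*

*(a) We have*
$$R\ge\min\Big\{\frac{n^3}4,\ \frac{n^2}{108\,\delta}\Big\}\qquad\text{and}\qquad R\ge n^3\Big(1-\sqrt{n(2\delta+\delta^2)}\Big).$$

*(b) If the decomposition is separated, then $R\ge\min\{n^3/4,\ n^2/(144\,\delta^2)\}$.*

In particular, $R(n,0)=n^3$. Moreover, no family of algorithms has both $O(n^2)$ multiplications and length $(1+o(1))n^3$.

The length is the growth factor when both inputs and the output are measured in Frobenius norm. If the first input is measured in operator norm, as in (1), then $A_t$ must be measured in trace norm. The classical algorithm still has growth factor $n^3$, and the lower bound now tolerates any constant overhead.

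**Theorem 2.** *If a decomposition of $\mathcal M_n$ satisfies $\sum_ts_t\|A_t\|_{\rm tr}\le Zn^3$ with $Z\ge1$, then*
$$R\ \ge\ \frac{n^2}{144Z^2}\Big(\frac n4\Big)^{1/(5Z)} .$$

### 2.2 Upper bounds

Write $|\alpha|$ for the Hamming weight of a binary word $\alpha$.

**Theorem 3.** *Let $H\subseteq\mathbb F_2^m$ be a linear code with $h$ words, and let $n=4^mh$. Then $\mathcal M_n$ has a separated decomposition consisting of*

- *$n^3/h$ main components of weight $h$, and*
- *for each nonzero $\alpha\in H$, $n^34^{-|\alpha|}$ correcting components of weight $2^{|\alpha|}$.*

The repetition code gives, for $n=2\cdot4^m$,
$$R=\tfrac12n^3+2n^2,\qquad\text{length}=n^3+\sqrt2\,n^{5/2}.\tag{2}$$
Here $\delta=\sqrt{2/n}$ and $R\sim n^2/\delta^2$. So Theorem 1(b) is attained up to a constant factor at this point.

**Theorem 4.** *For all $n$:*

*(a) $R(n,Cn^{-0.035})\le Cn^{20/7}$.*

*(b) $R(n,Cn^{-0.002})\le Cn^{2.83}$.*

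*In addition:*

*(c) For every $0<a<1/4$ there is $\epsilon>0$ such that $R(n,n^{-a})\le n^{3-\epsilon}$ for all large $n$. This is achieved by separated decompositions.*

Theorems 1 and 4 place the exponent of $R(n,n^{-a})$ in $[2+a,3)$ for $0<a<1/4$. For separated decompositions and $1/8<a<1/4$, it lies strictly between $9/4$ and $3$. For $a>1/4$ the exponent exceeds $9/4$ without any separation assumption. Given the bound of OpenAI (2026), that level of accuracy is incompatible with the optimal exponent of matrix multiplication.

**Corollary 1.** *For all $n$ and $0<p\le1$,*
$$n^{3-(1-p)}\ \le\ \|\mathcal M_n\|_{S_p}^p\ \le\ Cn^{3-0.17(1-p)} .$$

**Comparison with previous work.** Unrestricted lower bounds on the rank of $\mathcal M_n$ are constant multiples of $n^2$; see Landsberg (2014). Raz (2003) proved an $\Omega(n^2\log n)$ bound for circuits with bounded coefficients, but that bound also counts additions. Miller (1975) showed that componentwise stability requires $n^3$ multiplications, so his model contains no fast algorithm. Demmel et al. (2007) proved normwise stability of fast algorithms up to polynomial factors. We know of no earlier superquadratic bound on multiplications for a class containing truly subcubic algorithms.

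Theorem 3 follows the aggregate-and-correct principle of Pan (1980). His scheme for two disjoint products replaces $2n^3$ unit components by $n^3$ components of weight $2^{3/2}$, plus corrections. It therefore lowers $\sum_ts_t^p$ only for $p<2/3$. Our main components add no length at all. They come from an abelian embedding in the sense of Cohn and Umans (2003) that violates the triple product property. Bowen et al. (2009) avoid the resulting aliasing by deleting matrix entries, whereas we arrange for it to have small rank and small nuclear norm.

The hyperoval is classical (Hirschfeld, 1998). The unfolding in our lower bounds is also standard; splitting a factor into its two matrix indices underlies the tensor surgery of Christandl and Zuiddam (2019).

## 3 Low-Rank Tensor Completion with ENR

### 3.1 Number of components selected

With all entries observed, the ENR problem of Fan et al. (2023) reads
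$$\min_{A_t,B_t,C_t}\ \frac12\Big\|\mathcal M_n-\sum_{t=1}^kA_t\circ B_t\circ C_t\Big\|_F^2+\frac\lambda3\sum_{t=1}^k\big(\|A_t\|_F^{3p}+\|B_t\|_F^{3p}+\|C_t\|_F^{3p}\big).\tag{3}$$
Ordinary weight decay is the case $p=2/3$.

**Theorem 5.** *Fix $0<\lambda<1$ and let $k\ge n^3$.*

*(a) If $p=1$, every global minimizer of (3) has at least $n^3$ nonzero components, and they sum to $(1-\lambda)\mathcal M_n$.*

*(b) If $0<p<1$, every global minimizer has $O_{p,\lambda}(n^{3-0.17(1-p)})$ nonzero components. Its squared relative error is $O(n^{-0.17(1-p)})$.*

### 3.2 Sample complexity

Let $n\ge2$ be a power of two and let $W$ be an $n\times n$ Hadamard matrix. Define a sign tensor of side $n^2$ by
$$\mathcal T_{(i,j),(j',k),(k',i')}=W_{jj'}W_{kk'}W_{i'i}.$$
Given a set $\Omega$ of observed positions, let $\hat{\mathcal X}_p$ be any minimizer of $\|\mathcal X\|_{S_p}$ subject to $\mathcal P_\Omega\mathcal X=\mathcal P_\Omega\mathcal T$ and $\|\mathcal X\|_\infty\le1$.

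**Theorem 6.** *(a) For every $\Omega$ with at most $m$ positions,*
$$\|\hat{\mathcal X}_1-\mathcal T\|_F^2/\|\mathcal T\|_F^2\ \ge\ 1-2\sqrt{m/n^5}.$$

*(b) Let $0<p<1$ and $\eta=0.17(1-p)$. If $\Omega$ consists of $m$ independent uniform positions, then with probability at least $1-1/n$,*
$$\|\hat{\mathcal X}_p-\mathcal T\|_F^2/\|\mathcal T\|_F^2\ \le\ C_p\sqrt{n^{5-\eta}\log n/m}.$$

At $m=n^{5-\eta/2}$ the Schatten-$p$ error tends to zero, while the nuclear norm does asymptotically no better than the zero tensor.

## 4 Numerical Values

Table 1 evaluates the decomposition (2), for which $\sum_ts_t^p=n^3(2^{p-1}+2^{(p-2)m})$. Entries below 1 improve on the classical algorithm. Weight decay already prefers (2) at $n=32$. The last two columns describe the recursive Strassen variant of Dumas et al. (2024), which has length $12.066$ at $n=2$.

*Table 1: Costs divided by $n^3$.*

| $n$ | components | $p=1/3$ | $p=2/3$ | $p=0.9$ | length | Strassen components | Strassen length |
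|---|---|---|---|---|---|---|---|
| 8 | 0.750 | 0.945 | 1.191 | 1.400 | 1.500 | 0.670 | 3.4 |
| 32 | 0.563 | 0.729 | 0.951 | 1.151 | 1.250 | 0.513 | 7.8 |
| 128 | 0.516 | 0.661 | 0.856 | 1.035 | 1.125 | 0.393 | 17.8 |
| 512 | 0.504 | 0.640 | 0.819 | 0.980 | 1.063 | 0.301 | 40.4 |

## 5 Conclusion

Attaining the nuclear norm of $\mathcal M_n$ takes $n^3$ components. A polynomially small slack permits truly subcubic decompositions but excludes nearly quadratic ones, and every nonconvex Schatten-$p$ regularizer exploits this slack.

Three gaps remain.

- We do not determine the exponent of $R(n,n^{-a})$ for $0<a<1$, or that of $\|\mathcal M_n\|_{S_p}^p$ for $p<1$.
- The slack at which a constant fraction of the multiplications can first be saved is located only between the orders $1/n$ and $1/\sqrt n$.
- For constant slack, our superquadratic bound needs the trace norm of Theorem 2.

The recovery results concern global minimizers, and we give no efficient method for finding them. The length is also only one factor in a floating-point error bound, so we do not claim that these algorithms match the classical one in every sense of stability.

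## A Proof of the theorems

### A.1 Proof of Theorem 1

Let $F(\mathcal X)$ be the $n^3\times n^3$ matrix that has $\mathcal X_{(i,j),(j',k),(k',i')}$ in row $(i,j',k)$ and column $(i',j,k')$. The map $F$ is a linear isometry, and $F(\mathcal M_n)=I$. Up to a permutation of columns,
$$F(A\circ B\circ C)=A\otimes\operatorname{vec}(B)\operatorname{vec}(C)^\top .$$
So for unit $B$ and $C$, this matrix has the same nonzero singular values as $A$. The following lemma is proved in Appendix B.1.

**Lemma 1.** *If $\mathcal M_n=\mathcal L+\mathcal G+\mathcal Q$ with $\operatorname{rank}F(\mathcal L)\le r$ and $n^2\le r\le n^3/4$, then*
$$\frac{n^3}2\le\|F(\mathcal G)\|_{\rm tr}+\frac{3\sqrt r}n\,\|\mathcal Q\|_* .$$

Put $\sigma_t=\|A_t\|_{op}$. Pairing the decomposition with $\mathcal M_n$ and using (1) gives $\sum_ts_t\sigma_t\ge n^3$.

(a) Apply the triangle inequality to the plane vectors $s_t\big(\sigma_t,\sqrt{1-\sigma_t^2}\big)$. This gives
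$$\sum_ts_t\sqrt{1-\sigma_t^2}\le\sqrt{(1+\delta)^2n^6-n^6}=n^3\sqrt{2\delta+\delta^2}.\tag{4}$$
Form $\mathcal L$ by replacing each $A_t$ with a best rank-one approximation, and let $\mathcal Q=\mathcal M_n-\mathcal L$. Then $\operatorname{rank}F(\mathcal L)\le R$, and (4) bounds $\|\mathcal Q\|_*$.

The first claim is trivial if $\delta>1$ or $R>n^3/4$. Otherwise Lemma 1 with $\mathcal G=0$ and $r=R$ gives $n^3/2\le3n^2\sqrt{3R\delta}$, which is $R\ge n^2/(108\delta)$.

For the second claim, $F(\mathcal Q)=I-F(\mathcal L)$ acts as the identity on a subspace of dimension at least $n^3-R$. Since $\|\cdot\|_{\rm tr}\le\sqrt n\|\cdot\|_F$ on $n\times n$ matrices, (4) yields
$$n^3-R\le\|F(\mathcal Q)\|_{\rm tr}\le n^3\sqrt{n(2\delta+\delta^2)}.$$

(b) Let $\mathcal L$ collect the components whose $A_t$ has rank one, and let $\mathcal Q$ collect the others. Then $\|\mathcal Q\|_*\le2\sum_ts_t(1-\sigma_t)\le2\delta n^3$. If $R\le n^3/4$, Lemma 1 gives $n^3/2\le6\delta n^2\sqrt R$. ∎

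### A.2 Proof of Theorem 2

Since $R\ge n^2$, we may assume $n>4$. Absorb $s_t$ into $A_t$. The singular values of all the $A_t$ then sum to at most $Zn^3$. Put
$$J=\lceil4Z\rceil\le5Z,\qquad q=(n/4)^{1/J},\qquad\theta_j=4Zq^j\quad(0\le j\le J).$$
For some $j\ge1$, the singular values lying in $(\theta_{j-1},\theta_j]$ sum to at most $n^3/4$.

Split the singular value decomposition of each $A_t$ into the part above this interval, the part inside it, and the part below it. This gives $\mathcal M_n=\mathcal L+\mathcal G+\mathcal Q$ with
$$\operatorname{rank}F(\mathcal L)\le r:=Zn^3/\theta_j,\qquad\|F(\mathcal G)\|_{\rm tr}\le n^3/4,$$
$$\|\mathcal Q\|_*\le\sum_t\sqrt{\theta_{j-1}\|A_t\|_{\rm tr}}\le\sqrt{\theta_{j-1}RZn^3}.$$
Because $4Z\le\theta_j\le Zn$, we have $n^2\le r\le n^3/4$. Lemma 1 gives $n^3/4\le3Zn^2\sqrt{R/q}$, so $R\ge qn^2/(144Z^2)$. ∎

### A.3 Proof of Theorem 3

We identify tensors with trilinear forms. The following lemma is proved in Appendix B.2.

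**Lemma 2.** *There are six linear forms on $\mathbb F_4^3$, any three of them independent, with the following property. For every ordering $f_1,\dots,f_6$ of the forms, the trilinear form*
$$\sum_{\xi\in\mathbb F_4^3}A_{f_1\xi,f_2\xi}\,B_{f_3\xi,f_4\xi}\,C_{f_5\xi,f_6\xi}\tag{5}$$
*on real $4\times4$ matrices is a sum of 16 tensors $\frac14A'\circ B'\circ C'$, where $A',B',C'$ are signed permutation matrices. Each of these tensors has weight 2.*

Name the six forms $\lambda_0,\lambda_1,\mu_0,\mu_1,\nu_0,\nu_1$. For $\xi\in(\mathbb F_4^3)^m$ and $u\in H$, write $\lambda_u\xi=(\lambda_{u_\ell}\xi_\ell)_{\ell\le m}\in\mathbb F_4^m$. Define $\mu_v\xi$ and $\nu_w\xi$ in the same way. Index rows and columns by $H\times\mathbb F_4^m$, and set
$$A^\xi_{u,v}=A_{(u,\lambda_u\xi),(v,\mu_v\xi)},\qquad B^\xi_{v,w}=B_{(v,\mu_v\xi),(w,\nu_w\xi)},\qquad C^\xi_{w,u}=C_{(w,\nu_w\xi),(u,\lambda_u\xi)}.$$
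For $\alpha\in H$, define
$$\mathcal D_\alpha(A,B,C)=\sum_{u,v,w\in H}\ \sum_\xi A^\xi_{u,v}\,B^\xi_{v+\alpha,w}\,C^\xi_{w+\alpha,u+\alpha}.$$
For fixed $u,v,w$, the map $\xi\mapsto(\lambda_u\xi,\mu_v\xi,\nu_w\xi)$ is a bijection. Hence $\mathcal D_0=\mathcal M_n$, and
$$\mathcal M_n=\sum_{\alpha\in H}\mathcal D_\alpha-\sum_{\alpha\in H\setminus\{0\}}\mathcal D_\alpha.\tag{6}$$

*Main components.* For characters $\chi_1,\chi_2:H\to\{\pm1\}$, put
$$x=\sum_u\chi_1(u)e_{(u,\lambda_u\xi)},\qquad y=\sum_v\chi_2(v)e_{(v,\mu_v\xi)},\qquad z=\sum_w\chi_1(w)\chi_2(w)e_{(w,\nu_w\xi)}.$$
In the product $(x^\top Ay)(y^\top Bz)(z^\top Cx)$, the coefficient of $A^\xi_{u,v}B^\xi_{v',w}C^\xi_{w',u'}$ is
$$\chi_1(u+u'+w+w')\,\chi_2(v+v'+w+w').$$
Its average over $\chi_1,\chi_2$ is the indicator of $u+u'=v+v'=w+w'$. Therefore
$$\sum_{\alpha\in H}\mathcal D_\alpha=h^{-2}\sum_{\xi,\chi_1,\chi_2}xy^\top\circ yz^\top\circ zx^\top .\tag{7}$$
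There are $64^mh^2=n^3/h$ components. Each has weight $h^{-2}\|x\|^2\|y\|^2\|z\|^2=h$, and its first factor has rank one.

*Correcting components.* Fix $\alpha\ne0$ and $u,v,w$. The sum over $\xi$ in $\mathcal D_\alpha$ is a Kronecker product over the $m$ coordinates.

- Where $\alpha_\ell=0$, the factor is $\mathcal M_4$. We use its 64 classical components of weight 1.
- Where $\alpha_\ell=1$, all six forms occur, so the factor is (5). We use its 16 components of weight 2.

Summing over $u,v,w$ gives $h^364^m4^{-|\alpha|}=n^34^{-|\alpha|}$ components of weight $2^{|\alpha|}$. Each normalized first factor has $4^{|\alpha|}$ equal nonzero singular values, so its operator norm is at most $1/2$. ∎

### A.4 Proof of Theorem 4

Let $n_0=4^mh$ and $w_H(z)=\sum_{\alpha\in H\setminus\{0\}}z^{|\alpha|}$. In Theorem 3, the correcting components number $n_0^3w_H(1/4)$ and have total weight $n_0^3w_H(1/2)$. We use two observations.

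*Choice of code.* A uniformly random $k$-dimensional code contains a given nonzero word with probability at most $2^{k-m}$. Thus $\mathbb E\,w_H(z)\le2^{k-m}(1+z)^m$. Given $z_1,z_2>0$, averaging the sum of the two normalized quantities shows that some code satisfies
$$w_H(z_i)\le2\cdot2^{k-m}(1+z_i)^m,\qquad i=1,2.\tag{8}$$

*Smaller sizes.* Restricting all indices to a subset of size $n\le n_0$ gives a decomposition of $\mathcal M_n$ and increases no weight. The weight of a restricted component of (7) equals the sum of its entries at the surviving positions $((i,j),(j,k),(k,i))$. At these positions $\mathcal D_0$ equals 1 and every other $\mathcal D_\alpha$ vanishes. So the restricted main components have total weight exactly $n^3$. It therefore suffices to prove (a) and (b) along a geometric sequence of sizes $n_0$.

(a) Take $m=3k$, so that $n_0=2^{7k}$. By (8),
$$w_H(1/4)\le2(125/256)^k\le2\cdot2^{-k},\qquad w_H(1/2)\le2(27/32)^k\le2n_0^{-0.035}.$$
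The total number of components is at most $3n_0^32^{-k}=3n_0^{20/7}$.

(b) Take $m=100j$ and $k=41j$, so that $n_0=2^{241j}$. The main components number $n_0^32^{-41j}\le n_0^{2.83}$.

In each block of $\mathcal D_\alpha$, decompose the Kronecker factor $\mathcal M_{4^{m-|\alpha|}}$ using part (a). Put $\varrho=4^{-1/7}$. This multiplies the length of the block by at most $C$, and its number of components by at most $C\varrho^{m-|\alpha|}$.

Apply (8) at $z_1=1/(4\varrho)$ and $z_2=1/2$. Since $\log_2(\varrho+1/4)<0.1$, the correcting components number at most
$$Cn_0^3\,2^{-59j}(\varrho+1/4)^{100j}\le Cn_0^32^{-41j}.$$
Their total weight is at most $Cn_0^3\,2^{-59j}(3/2)^{100j}\le Cn_0^32^{-j/2}\le Cn_0^{2.998}$.

(c) Choose $a<a'<1/4$ and $2a'<\theta<1/2$. By the Gilbert–Varshamov bound, for small $\rho>0$ and all large $m$ there is a linear code of dimension $\lfloor\rho m\rfloor$ and minimum distance at least $\theta m$. Take $\rho$ so small that $\theta-\rho>a'(2+\rho)$. Then
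$$w_H(1/4)\le w_H(1/2)\le2^{-(\theta-\rho)m}\le n_0^{-a'}.$$
So $\mathcal M_{n_0}$ has a separated decomposition with $\delta\le n_0^{-a'}$ and at most $n_0^{3-\epsilon_0}$ components, for a fixed $\epsilon_0>0$.

Consecutive sizes $n_0$ differ by a factor of at most 8. Given a large $n$, choose $n_0\in[n^{a/a'},8n^{a/a'}]$. Use this decomposition for the $\lfloor n/n_0\rfloor^3$ full block products. Compute the remaining scalar products, at most $3n^2n_0$ of them, classically. The result is separated, has $\delta\le n^{-a}$, and has at most $n^3n_0^{-\epsilon_0}+3n^2n_0$ components. ∎

### A.5 Proof of Corollary 1

Hölder's inequality gives $\sum_ts_t^p\le R^{1-p}(\sum_ts_t)^p$. The upper bound then follows from Theorem 4(b).

For the lower bound, take any decomposition with $s_1\ge s_2\ge\cdots$. Put $V=\sum_ts_t^p$ and $r=\lfloor n^2/2\rfloor$. Let $P$ project onto the orthogonal complement of $A_1,\dots,A_r$. The tensor $\mathcal M_n\times_1P$ has spectral norm at most 1, and its inner product with $\mathcal M_n$ is $n\operatorname{rank}P\ge n^3/2$. Hence
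$$n^3/2\le\sum_{t>r}s_t\le Vs_{r+1}^{1-p}\le V(2V/n^2)^{(1-p)/p},$$
so $V\ge n^{2+p}/2$. Applying this to the $k$th Kronecker power of the decomposition gives $V^k\ge n^{k(2+p)}/2$. Let $k\to\infty$. ∎

### A.6 Proof of Theorem 5

At a minimizer the three factors of each component have equal norms, by the AM–GM inequality. The penalty is then $\lambda\sum_ts_t^p$. Let $\mathcal X$ be the sum of the components.

(a) The objective is at least $\frac12\|\mathcal M_n-\mathcal X\|_F^2+\lambda\langle\mathcal M_n,\mathcal X\rangle$. This expression is uniquely minimized at $\mathcal X=(1-\lambda)\mathcal M_n$, and the rescaled classical decomposition attains its minimum. So every minimizer is a decomposition of $(1-\lambda)\mathcal M_n$ of length $(1-\lambda)n^3$. Apply Theorem 1(a) with $\delta=0$.

(b) Compare with the decomposition from Theorem 4(b), or with the classical one if that has fewer components. This gives
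$$\tfrac12\|\mathcal M_n-\mathcal X\|_F^2+\lambda\sum_ts_t^p\le C\lambda n^{3-0.17(1-p)}.$$
Second-order optimality in a nonzero weight requires $1-\lambda p(1-p)s_t^{p-2}\ge0$. So every nonzero weight is at least $(\lambda p(1-p))^{1/(2-p)}$, and both claims follow. ∎

### A.7 Proof of Theorem 6

Put $N=n^2$. We have $\mathcal T(A,B,C)=\operatorname{tr}(AWBWCW)$. So $\mathcal T$ equals $n^{3/2}\mathcal M_n$ after an orthogonal change of basis in each mode. In particular, $\|\mathcal T\|_\sigma=n^{3/2}$ and $\|\mathcal T\|_F^2=n^6$.

(a) The tensor $\mathcal P_\Omega\mathcal T$ is feasible. Splitting it into $N^2$ fibers and using Cauchy–Schwarz gives $\|\hat{\mathcal X}_1\|_*\le N\sqrt m$. Thus $\langle\hat{\mathcal X}_1,\mathcal T\rangle\le n^{7/2}\sqrt m$, and expanding $\|\hat{\mathcal X}_1-\mathcal T\|_F^2$ proves the claim.

(b) The left side is at most 4, so we may assume $m\ge n^{5-\eta}$. By Corollary 1, $\hat{\mathcal X}_p$ has a decomposition with $\sum_ts_t^p\le rn^{3p/2}$, where $r=\lceil Cn^{3-\eta}\rceil$. At most $r$ weights exceed $n^{3/2}$, and each is at most $S=r^{1/p}n^{3/2}$. The remaining weights sum to at most $rn^{3/2}$.

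In each large component, absorb the weight into the first factor. Round that factor to a $1/3$-net of the ball of radius $S$, and round the other two factors to a $1/(3S)$-net of the unit ball. This changes the component by at most 1 in nuclear norm. Hence $\hat{\mathcal X}_p=\mathcal U+\mathcal G$, where $\|\mathcal G\|_*\le2rn^{3/2}$ and $\mathcal U$ lies in a fixed set $\mathscr U$ with $\log|\mathscr U|\le C_prN\log n$.

We use Theorem 1.1 of Boedihardjo (2024) in the following form. If an $N\times N\times N$ tensor has independent centered Gaussian entries whose variances sum to at most $v$ along every fiber, then its expected spectral norm is at most $C\sqrt v\log^2N$.

Let $\omega_1,\dots,\omega_m$ be the sampled positions, and let $v$ be the largest number of them in one fiber. Chernoff's bound gives $\mathbb Ev\le C(m/N^2+\log N)\le Cm/N^2$. Condition on the positions and compare independent signs $\varepsilon_i$ with Gaussians. This gives
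$$\mathbb E\Big\|\sum_{i\le m}\varepsilon_ie_{\omega_i}\Big\|_\sigma\le\frac{C\sqrt m\log^2n}{N}.$$

Consider the bounded 1-Lipschitz loss $\min\{|\mathcal X_\omega-\mathcal T_\omega|,2\}$ at $\mathcal X=\mathcal U+\mathcal G$. For fixed $\mathcal U$, let $\Delta_{\mathcal U}$ be the supremum, over $\|\mathcal G\|_*\le2rn^{3/2}$, of the mean loss minus the empirical loss. Symmetrization and contraction give
$$\mathbb E\Delta_{\mathcal U}\le\frac{Crn^{3/2}\log^2n}{N\sqrt m}\le C\sqrt{\frac{n^{5-2\eta}\log^4n}{m}}.$$
By McDiarmid's inequality and a union bound, with probability at least $1-1/n$ every $\mathcal U\in\mathscr U$ satisfies
$$\Delta_{\mathcal U}\le\mathbb E\Delta_{\mathcal U}+\sqrt{2\log(n|\mathscr U|)/m}\le C_p\sqrt{n^{5-\eta}\log n/m}.$$
The empirical loss of $\hat{\mathcal X}_p$ is zero. Its entries differ from those of $\mathcal T$ by at most 2, so its mean squared error is at most twice its mean loss. ∎

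## B Proof of the lemmas

### B.1 Proof of Lemma 1

Let $\Pi$ be the orthogonal projector onto the column space of $F(\mathcal L)$, and put $\mathcal Z=F^{-1}(\Pi)$. Then $\|\mathcal Z\|_F^2\le r$. So the mode-3 unfolding of $\mathcal Z$ has at most $n^2/4$ singular values above $\tau=2\sqrt r/n$.

Let $P$ project onto the orthogonal complement of the corresponding singular vectors in $\mathbb R^{n^2}$. Then $\operatorname{rank}P\ge3n^2/4$ and $\|\mathcal Z\times_3P\|_\sigma\le\tau$. The tensor $\mathcal Y=(\mathcal M_n-\mathcal Z)\times_3P$ therefore satisfies
$$\|\mathcal Y\|_\sigma\le1+\tau\le3\sqrt r/n.$$

The third-mode index $(k',i')$ lies entirely within the column index of $F$. Hence $F(\mathcal Y)=(I-\Pi)\tilde P$, where $\tilde P$ is an orthogonal projector of rank $n\operatorname{rank}P$. It follows that
$$\langle\mathcal Y,\mathcal L\rangle=0,\qquad\|F(\mathcal Y)\|_{op}\le1,\qquad\langle\mathcal Y,\mathcal M_n\rangle=\operatorname{tr}\tilde P-\operatorname{tr}(\Pi\tilde P)\ge\tfrac34n^3-r\ge\tfrac12n^3.$$
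Pairing $\mathcal Y$ with $\mathcal M_n=\mathcal L+\mathcal G+\mathcal Q$ proves the lemma. ∎

### B.2 Proof of Lemma 2

Take the forms with coefficient vectors $(1,t,t^2)$ for $t\in\mathbb F_4$, together with $(0,1,0)$ and $(0,0,1)$. Every $3\times3$ minor is a Vandermonde determinant, or $t+t'$ or $(t+t')^2$ with $t\ne t'$, or 1. So any three forms are independent.

View the forms as points of the projective plane over $\mathbb F_4$. Exactly five lines pass through each of the six points, and the other five points lie on different ones. Thus every line through one of the six points contains exactly one more.

The lines $f_1f_2$ and $f_3f_4$ meet in a point $\phi$ that is not among the six. The line $\phi f_5$ contains a second of the six points. It cannot be any of $f_1,\dots,f_4$, since three of the points would then be collinear. So it is $f_6$. Consequently, the three distinct subspaces $P_i=\operatorname{span}(f_{2i-1},f_{2i})$ all contain the form $\phi$.

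Modulo $\phi$, the $P_i$ are three distinct lines in a two-dimensional space. So we can choose $g_i\in P_i\setminus\operatorname{span}(\phi)$ with $g_1+g_2+g_3\in\operatorname{span}(\phi)$. After adding a multiple of $\phi$ to $g_3$, this sum is zero. Then $(\phi,g_i)$ is a basis of $P_i$, and $(\phi,g_1,g_2)$ is a basis of the space of all forms.

For $t\in\mathbb F_4$ and an additive character $\chi:\mathbb F_4\to\{\pm1\}$, define
$$(A_{t,\chi})_{f_1\xi,f_2\xi}=\mathbf 1[\phi\xi=t]\,\chi(g_1\xi).$$
This is well defined because $\phi,g_1\in P_1$. It is a signed permutation matrix because $\phi=af_1+bf_2$ with $ab\ne0$. Define $B_{t,\chi}$ from $(f_3,f_4,g_2)$ and $C_{t,\chi}$ from $(f_5,f_6,g_3)$ in the same way.

Label the positions of the $i$th matrix by the values $(t_i,x_i)$ of $(\phi,g_i)$. By orthogonality of characters, the tensor
$$\frac14\sum_{t,\chi}A_{t,\chi}\circ B_{t,\chi}\circ C_{t,\chi}$$
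is the indicator of the conditions $t_1=t_2=t_3$ and $x_1+x_2+x_3=0$. These conditions describe exactly the 64 triples of positions that occur in (5). ∎
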